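# Debiased Machine Learning for Rational Demand: How Fast Must the Riesz Representer Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that utility maximization can replace the first step rate condition of debiased machine learning. The parameter is an integral of average demand against a known, bounded, nondegenerate weight. Consumers buy $d$ goods and a numeraire. Their preferences are arbitrarily heterogeneous, and their demands need not be continuous. Quantities are bounded and observed without error, and budgets are exogenous, with a density bounded above and below on a cube. An independent pilot estimate of the inverse density, and hence of the Riesz representer, has a known uniform error bound $a$. For $a\le n^{-1/6}$, the minimax rate is exactly $n^{-1/2}+a(na)^{-2/(d+3)}$. For $d\ge2$, root-$n$ estimation is possible if and only if $a=O(n^{-(d-1)/(2d+2)})$. For $d=1$ and $a=n^{-b}$, root-$n$ normal inference is possible if $b>1/28$, and root-$n$ estimation is impossible if $b<1/40$. If $d=1$ and the pilot error is measured in $L^2$, the critical exponent is exactly $1/4$.

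## 1 Introduction

Debiased machine learning (DML) estimates a parameter $\theta_0$ from two preliminary estimates, one of a first step $\gamma_0$ and one of a Riesz representer $\alpha_0$ (Chernozhukov et al., 2018, 2022). Its guarantees require both estimates to converge quickly. Chen, Cheng, and Fang (2026) propose to draw the necessary structure from economic theory, and they develop DML under nonlinear shape constraints. Their normality result still assumes that both estimates converge faster than $n^{-1/4}$, or that a product rate holds. They also list the Slutsky restriction among the constraints that lack an implementation. This leaves a basic question unanswered: does economic theory, with no statistical assumption on the first step, deliver root-$n$ inference?

We study this question for utility maximization and linear welfare functionals of average demand. Throughout, budgets are exogenous, with a density bounded above and below on a cube. Quantities are bounded and observed exactly. An independent pilot estimate of the inverse density is given, with a known error bound $a$. In this model no estimator of average demand converges uniformly faster than $n^{-1/4}$ (Remark 3.1), so the usual first step condition cannot hold.

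Our first contribution is the exact minimax rate, for any number of goods, when the uniform error of the pilot is at most $n^{-1/6}$. The rate is attained by the ordinary DML formula with a new first step that counts revealed preference comparisons. The mean squared error of this first step need not be small. What matters is its error when integrated against a fixed bounded function, and the weak axiom makes that error small.

Our second contribution is a necessary and sufficient condition for root-$n$ estimation with three or more goods, counting the numeraire. The pilot must converge uniformly at rate $n^{-1/6}$ with three goods, $n^{-1/4}$ with four, and $n^{-1/2+1/k}$ with $k$. Any faster rate gives uniformly valid Wald intervals when the asymptotic variance is bounded away from zero.

Our third contribution concerns two goods, the leading case in applied welfare analysis. The formula above suggests that no rate should be needed, and this is false. Root-$n$ estimation fails if the uniform error is $n^{-b}$ with $b<1/40$. Nevertheless, $b>1/28$ suffices for normal inference. The estimator corrects the pilot repeatedly along each consumer's own Slutsky-compensated path of budgets. We do not determine the critical exponent within $[1/40,1/28]$. When the pilot error is measured in $L^2$, we show that the critical exponent is exactly $1/4$.

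This paper relates to work on the limits of DML. Product rates cannot be improved when only nuisance rates are known (Balakrishnan et al., 2023), and Bonvini et al. (2024) study models that add smoothness. Hirshberg and Wager (2021) need no Riesz rate when the regression error lies in a Donsker class. Gu et al. (2026) and Gu (2026) obtain bounds involving the squared stochastic error of a learner, so root-$n$ inference again calls for an $n^{-1/4}$ rate. Closest in method are higher order influence functions and their lower bounds (Robins et al., 2008, 2009) and undersmoothed cross-fitting (Newey and Robins, 2018). We borrow their alternating bias corrections and mixture priors. Those papers control bias through smoothness. We control it through revealed preference, with kernels whose orientation depends on the observed outcome.

Our work also relates to nonparametric demand analysis. The inequality we start from is classical. For heterogeneous populations, see Hoderlein and Stoye (2014, 2015), Dette et al. (2016), and Hausman and Newey (2016). Cherchye et al. (2019) and Kitamura and Stoye (2019) use revealed preference to bound counterfactual demand. Blundell et al. (2012) impose the Slutsky restriction on smooth estimators. Beigman and Vohra (2006) and Kübler et al. (2021) recover a single consumer's demand under Lipschitz conditions. We know of no earlier characterization of root-$n$ estimability under utility maximization alone.

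We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on $d$, on $\Lambda$ and $\omega$ introduced below, and on fixed exponents. Norms $\|\cdot\|_s$ refer to Lebesgue measure, and $\mathbb P_n$ denotes a subsample average. A dyadic number is one of $1,1/2,1/4,\dots$.

Section 2 gives the setup and examples. Section 3 states the results, and Section 4 constructs the estimators. Section 5 concludes. Proofs are in the appendix.

## 2 The Setup and Examples

A budget $z=(p,y)$ consists of the prices of $d\ge1$ goods and income, both in units of a numeraire. Budgets lie in the unit cube $\mathcal Z=[1,2]^d\times[2d,2d+1]$. We observe $n$ independent copies of a budget $Z$ and a chosen bundle $Q$.

**Assumption 2.1.** (i) $Q=q(Z,\eta)\in[0,1]^d$, where $q$ is measurable and the type $\eta$ is independent of $Z$. (ii) Each type has a utility function $U_\eta(v,x)$ on a set $\mathcal Q_\eta\times[0,\infty)$ that is strictly increasing in the numeraire $x$. For every $z\in\mathcal Z$, $q(z,\eta)$ maximizes $U_\eta(v,y-p^\top v)$ over feasible $v$.

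The type may be infinite dimensional, goods may be indivisible, and preferences need not be convex or continuous. The first step and the parameter are
$$\gamma_0(z)=E[q(z,\eta)],\qquad \theta_0=\int_{\mathcal Z}\omega(z)^\top\gamma_0(z)\,dz,$$
where $\omega:\mathcal Z\to\mathbf R^d$ is known and bounded.

### 2.1 The Riesz Representer

Let $f$ be the density of $Z$. The Riesz representer is $\alpha_0=\omega/f$, and the influence function is
$$\psi_0=\alpha_0(Z)^\top\{Q-\gamma_0(Z)\}.$$
The only unknown in $\alpha_0$ is $1/f$. This is itself the Riesz representer of an unweighted integral, so Riesz regression can estimate it. Let $\hat r$ be an estimate of $1/f$ from independent data. We treat it as fixed and set
$$\hat\alpha=\omega\hat r,\qquad e=f\hat r-1\ \text{ on }\mathcal Z,\qquad e=0\ \text{ off }\mathcal Z.$$

**Assumption 2.2.** $\Lambda^{-1}\le f,\hat r\le\Lambda$ on $\mathcal Z$, for a fixed $\Lambda\ge2$.

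For $s\in\{2,\infty\}$, let $\mathbf P_s(\hat r,a)$ be the set of laws that satisfy Assumptions 2.1 and 2.2 and $\|e\|_s\le a$. No smoothness is imposed on $f$, $\hat r$, or $e$.

### 2.2 Examples

**Example 2.1** (Policy effects). Suppose that a policy induces a known distribution of budgets with a bounded density on $\mathcal Z$. Average demand and average excise revenue under the policy have the form $\theta_0$.

**Example 2.2** (Average welfare). Let $\varpi$ be a known bounded reference density for income and the other prices. Set $\omega_j=0$ for $j>1$ and
$$\omega_1(z)=1\{t_0\le p_1\le t_1\}\exp\{-c(p_1-t_0)\}\,\varpi(p_2,\dots,p_d,y).$$
If $c$ bounds the income effect, $\theta_0$ is the bound on average equivalent variation of Hausman and Newey (2016). This is Example 2.2 of Chen, Cheng, and Fang (2026) with a fixed reference population. For a binary good, $c=0$ gives average equivalent variation exactly (Bhattacharya, 2015).

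## 3 The General Results

Define the minimax risk
$$R_{n,s}(a)=\sup_{\hat r}\ \inf_{\hat\theta}\ \sup_{P\in\mathbf P_s(\hat r,a)}E_P|\hat\theta-\theta_0|.$$
The estimator may depend on $\hat r$ and $a$.

We say that *normal inference is possible* in $\mathbf P_s(\hat r,a_n)$ if there are estimators $\hat\theta_n$ and $\hat V_n$ such that, uniformly in $\hat r$ and $P$,
$$\sqrt n\,E\Big|\hat\theta_n-\theta_0-\frac1n\sum_{i=1}^n\psi_0(Z_i,Q_i)\Big|\to0,\qquad E\big|\hat V_n-E[\psi_0^2]\big|\to0.$$
Since $\psi_0$ is bounded, Wald intervals then have uniformly correct asymptotic coverage wherever $E[\psi_0^2]$ is bounded away from zero.

The next assumption is used only for lower bounds. It excludes trivial parameters such as $\omega=0$.

**Assumption 3.1.** $\int\omega_1\ne0$, and $\omega_1$ is continuous and nonzero at some interior point of $\mathcal Z$.

### 3.1 The Minimax Rate

**Theorem 3.1.** *Let Assumption 3.1 hold, let $d\ge1$, and set $\Delta_n(a)=a(na)^{-2/(d+3)}$. For all large $n$ and all $a\in(0,1/2]$,*
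$$n^{-1/2}+\Delta_n(a)\ \lesssim\ R_{n,\infty}(a)\ \lesssim\ n^{-1/2}+\Delta_n(a)+a^2n^{-1/(2d+2)}.$$
*In particular, $R_{n,\infty}(a)\asymp n^{-1/2}+\Delta_n(a)$ whenever $a=O(n^{-1/6})$.*

The term $\Delta_n(a)$ balances a bias $a\ell$ against a standard deviation $\ell^{-(d+1)/2}/n$, where $\ell$ is a bandwidth. This is the balance that second order estimators achieve for a regression with one derivative in each of its $d+1$ arguments. Here no derivative is assumed.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $d\ge2$ and $a_n\in(0,1/2]$, and set $b_d=(d-1)/(2d+2)$. Then*
$$R_{n,\infty}(a_n)=O(n^{-1/2})\quad\Longleftrightarrow\quad a_n=O(n^{-b_d}).$$
*If $a_n=o(n^{-b_d})$, normal inference is possible in $\mathbf P_\infty(\hat r,a_n)$.*

**Remark 3.1.** Even if $f$ is known, every estimator of $\gamma_0$ has worst case $L^1$ risk at least of order $n^{-1/(d+3)}$; see the end of Appendix A.4. With four goods and $a_n$ just below $n^{-1/4}$, the product of the two rates is therefore no better than about $n^{-5/12}$. Theorem 3.2 nevertheless gives normal inference.

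### 3.2 Two Goods

**Theorem 3.3.** *Let Assumption 3.1 hold and let $d=1$.*

*(i) If $b>1/28$, normal inference is possible in $\mathbf P_\infty(\hat r,n^{-b})$. If $0<b<1/40$, then $\sqrt n\,R_{n,\infty}(n^{-b})\to\infty$.*

*(ii) If $a_n=o(n^{-1/4})$, normal inference is possible in $\mathbf P_2(\hat r,a_n)$. If $0<b<1/4$, then $\sqrt n\,R_{n,2}(n^{-b})\to\infty$.*

Both impossibility statements hold even when all consumers share one continuous, monotone, quasi-concave utility function and have infinitely differentiable demand. The two parts differ because an $L^2$ bound allows the pilot to be badly wrong on a narrow band of prices, and rational demand may fall steeply across that band.

**Remark 3.2.** If a random pilot satisfies its error bound with probability approaching one, the coverage conclusions follow by conditioning on it. For example, let $f$ be Hölder continuous of order $\beta\le1$. A truncated histogram has uniform error $n^{-\beta/(2\beta+2)}$ up to logarithms, so part (i) applies whenever $\beta>1/13$.

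## 4 Implementation

Split the sample into two halves. Given a first step $\hat\gamma$ built from one half, compute on the other
$$\hat\theta=\int_{\mathcal Z}\omega^\top\hat\gamma+\mathbb P_n\big[\hat\alpha(Z)^\top\{Q-\hat\gamma(Z)\}\big].\tag{1}$$
Exchange the halves and average, weighting by their sizes, to obtain $\hat\theta_n$. Let $\hat V_n$ be the full sample average of the squared bracketed terms. Each first step below divides its half into a bounded number of subsamples of size $\asymp n$.

### 4.1 A Revealed Preference First Step

Write a change of budget as $h=(w,t)$, with $w$ the change in prices. For $\ell>0$, let $H=\{|w|_\infty\le\ell,\ |t|\le d\ell\}$ and
$$k_\ell(h,v)=\frac{6d\,w}{\ell\,|H|}\,1\{h\in H\}\,1\{w^\top v>t\}.$$
The last indicator records that the choice $v$ made at $z+h$ was strictly affordable at $z$. For $v\in[0,1]^d$, its average over $t$ is $1/2+w^\top v/(2d\ell)$. The average of $ww^\top$ is $\ell^2I/3$. Hence
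$$\int k_\ell(h,v)\,dh=v.\tag{2}$$
Integrating out $t$ in this way is the special regressor device of Lewbel (2000).

In one subsample, let $\tilde Z(z)$ be the budget nearest to $z$, and let $\tilde Q(z)$ be the bundle chosen there. With $\mathbb P_n$ taken over a second subsample, define
$$\hat\gamma(z)=\int_{\mathcal Z}k_\ell(z'-z,\tilde Q(z'))\,dz'+\mathbb P_n\Big[\hat r(Z)\big\{k_\ell(Z-z,Q)-k_\ell(Z-z,\tilde Q(Z))\big\}\Big].\tag{3}$$
This is the first step for Theorems 3.1 and 3.2. For Theorem 3.3(ii), we drop both terms involving $\tilde Q$.

### 4.2 Correction along Compensated Paths

Let $d=1$ and $a=n^{-b}$. The model shrinks as $b$ grows, so we may assume $1/28<b<1/4$. For functions $g(z,v)$ of a budget and a quantity, let
$$D=\partial_p+v\,\partial_y.$$
This is the derivative along a price change that is Slutsky-compensated at quantity $v$.

Fix a smooth even probability density $\kappa$ supported on $[-1,1]$, and define
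$$S_\ell g=\int\kappa(w)\,g(p+\ell w,\,y+\ell wv,\,v)\,dw,\qquad M_\beta g=\int\kappa(t)\,g(p,\,y+\beta t,\,v)\,dt.$$
The kernels of $M_\beta$ and $M_{2\beta}$ have equal mass. Thus $M_\beta-M_{2\beta}=\beta\,\partial_yN_\beta$, where $N_\beta$ has the form of $M_\beta$ with another fixed, smooth, compactly supported kernel. For dyadic $\sigma'\le\sigma$, set
$$A^\ell_{\sigma,\sigma'}g=\begin{cases}S_\ell M_{\sigma\ell}\,g,&\sigma'=\sigma,\\[2pt] \sigma'\ell\,D\,S_\ell N_{\sigma'\ell}\,\partial_vg,&\sigma'<\sigma.\end{cases}$$

Let $\ell_j=n^{-1/2-\epsilon}a^{-j}$, for a small $\epsilon>0$ that depends only on $b$. A *path* $\boldsymbol\sigma$ of length $k\ge1$ is a dyadic sequence $1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_k$ with $\sigma_j>\ell_j$ for $1\le j\le k$. Paths have length at most $1/b$, and their number is bounded by a power of $\log n$.

Fix a smooth $\chi$ supported in $(-1,2)$ with $\chi(v)=v$ on $[0,1]$. For a bounded function $u$ supported on $\mathcal Z$, define
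$$g_{\boldsymbol\sigma}=A_k\,e\,A_{k-1}\,e\cdots e\,A_1(u\chi),\qquad A_j=A^{\ell_j}_{\sigma_{j-1},\sigma_j},$$
where $e$ acts by multiplication.

These functions have a simple integral form. A *tube operator* $K_j$ is one of the form
$$K_jg=\int\tilde\kappa(w,t)\,g(p+\ell_jw,\ y+\ell_jwv+\sigma_j\ell_jt,\ v)\,dw\,dt,$$
with $\tilde\kappa$ smooth and compactly supported. Each $A_j$ equals either $K_j$ or $\sigma_jK_j\partial_v$. Integration by parts gives $\partial_vK_j=K_j\partial_v+\sigma_j^{-1}K_j'$, where $K_j'$ has profile $-w\,\partial_t\tilde\kappa$. Since the $\sigma_j$ are nonincreasing, induction shows that $g_{\boldsymbol\sigma}$ is a linear combination of terms
$$\sigma_k\,\chi^{(i)}(v)\,K_k\,e\,K_{k-1}\cdots e\,K_1u.\tag{4}$$
The number of terms and their coefficients are bounded, and the profiles come from a fixed finite set. None of these depends on $u$ or $e$.

To estimate (4), replace the factor $e$ between $K_j$ and $K_{j-1}$ by the unbiased signed measure
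$$\hat e_j(dz)=\mathbb P_n[\hat r(Z)\,\delta_Z(dz)]-1_{\mathcal Z}(z)\,dz,$$
using a separate subsample for each $j$. Call the resulting function $\hat g_{\boldsymbol\sigma}$. With one further subsample, define $\hat\gamma$ by
$$\int u\,\hat\gamma=\sum_{\boldsymbol\sigma}(-1)^{k-1}\,\mathbb P_n\big[\hat r(Z)\,\hat g_{\boldsymbol\sigma}(Z,Q)\big]\quad\text{for all }u.\tag{5}$$
Explicitly, $\hat\gamma(z)$ is obtained by replacing $K_1u$ with the kernel of $K_1$ evaluated at $z$. This is the first step for Theorem 3.3(i).

## 5 Conclusion

For linear functionals of average demand, utility maximization can stand in for a rate condition on the first step. With three or more goods, we have determined exactly how uniformly accurate the pilot must be. With two goods, a very slow polynomial rate is sufficient and some polynomial rate is necessary. The exact exponent for uniform pilot error remains open. Our estimators use individual choices and not only their conditional mean. The results therefore do not cover mismeasured quantities. Nor do they cover endogenous prices or continuous demographic covariates.

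## Appendix: Proofs of Main Results

### A.1 Preliminaries

**Lemma A.1.** *Let $q=q(\cdot,\eta)$, extended by zero off $\mathcal Z$, and let $q_\ell(z)=\int_{\mathcal Z}k_\ell(z'-z,q(z'))\,dz'$.*

*(i) If $z,z+h\in\mathcal Z$ and $w^\top q(z+h)>t$, then $w^\top q(z)>t$.*

*(ii) $\|q_\ell-q\|_1\lesssim\ell$.*

*(iii) $\|q(\cdot+h)-q\|_1\lesssim|h|^{1/2}$.*

*Proof.* (i) Suppose that $w^\top q(z+h)>t$. Buying $q(z+h)$ at $z$ leaves strictly more numeraire than buying it at $z+h$. Hence attained utility is strictly higher at $z$. If also $w^\top q(z)\le t$, buying $q(z)$ at $z+h$ shows that attained utility is at least as high at $z+h$. This is a contradiction.

(ii) Let $I_h(z)=1\{z\in\mathcal Z,\ w^\top q(z)>t\}$. The function $I_h(\cdot+h)-I_h$ integrates to zero. By (i), it is nonpositive outside $(\mathcal Z-h)\setminus\mathcal Z$, a set of measure $O(|h|)$. Its $L^1$ norm is therefore $O(|h|)$. By (2),
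$$q_\ell(z)-q(z)=\int_H\frac{6d\,w}{\ell|H|}\{I_h(z+h)-I_h(z)\}\,dh,$$
and (ii) follows.

(iii) The function $k_\ell(\cdot,v)$ is linear on a convex set of diameter $O(\ell)$ and zero elsewhere. Its total variation is $O(1/\ell)$. Hence $\|q_\ell(\cdot+h)-q_\ell\|_1\lesssim|h|/\ell$. Combine this with (ii) at $\ell=|h|^{1/2}$. ∎

Part (iii) parallels the velocity averaging lemmas of kinetic theory (Golse et al., 1988). Let $\gamma_\ell$ be the mean of $q_\ell$ over types. It is bounded, so (ii) gives
$$\|\gamma_\ell-\gamma_0\|_1+\|\gamma_\ell-\gamma_0\|_2^2\lesssim\ell.\tag{A.1}$$

**Lemma A.2.** *Let $W=E\|\hat\gamma-\gamma_0\|_2^2$ and $\|e\|_2\le a$. The estimator (1) satisfies*
$$E|\hat\theta-\theta_0-\mathbb P_n\psi_0|\lesssim E\Big|\int e\,\omega^\top(\hat\gamma-\gamma_0)\Big|+\frac{a+\sqrt W}{\sqrt n}.$$
*Normal inference is possible if, uniformly over the model, $a\to0$, $W\to0$, and the first term on the right is $o(n^{-1/2})$.*

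*Proof.* Let $\hat\psi=\hat\alpha^\top(Q-\hat\gamma)$. Then
$$\hat\theta-\theta_0-\mathbb P_n\psi_0=\int e\,\omega^\top(\gamma_0-\hat\gamma)+(\mathbb P_n-P)(\hat\psi-\psi_0).$$
Also $E[(\hat\psi-\psi_0)^2]\lesssim a^2+W$. Conditioning on $\hat\gamma$ gives the inequality. The same mean square bound, with boundedness of $\psi_0$, gives consistency of $\hat V_n$. ∎

### A.2 Upper Bounds in Theorems 3.1, 3.2, and 3.3(ii)

Let $\hat\gamma$ be given by (3), with $\ell\le1$ and $\|e\|_\infty\le a$. Given the first subsample, $\hat\gamma(z)$ has mean $\gamma_\ell(z)+O(a)$ and variance $O(1/(n\ell^{d+1}))$. By (A.1),
$$W\lesssim(n\ell^{d+1})^{-1}+a^2+\ell.\tag{A.2}$$

Fix $u:\mathcal Z\to\mathbf R^d$ with $|u|\le1$, and let $G(z',v)=\int u(z)^\top k_\ell(z'-z,v)\,dz$. Then $G$ is bounded. It is also Lipschitz in $v$, because $\int|k_\ell(h,v)-k_\ell(h,v')|\,dh\lesssim|v-v'|$. The quantity $\int u^\top(\hat\gamma-\gamma_\ell)$ is a conditionally centered average of bounded terms, plus
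$$\int e(z')\big\{E_\eta G(z',q(z',\eta))-G(z',\tilde Q(z'))\big\}\,dz'.\tag{A.3}$$

Condition on the budgets in the first subsample. The conditional mean of (A.3) is at most a constant times
$$a\int_{\mathcal Z}E_\eta\big|q(z',\eta)-q(\tilde Z(z'),\eta)\big|\,dz'.$$
The density of $\tilde Z(z')$ at $z'+h$ is at most $Cn\exp(-cn|h|^{d+1})$. By Lemma A.1(iii), the last display has expectation $O(an^{-1/(2d+2)})$.

The conditional variance of (A.3) is at most a constant times the sum of squared Voronoi volumes, which equals $\iint1\{\tilde Z(z)=\tilde Z(z')\}\,dz\,dz'$. If $z$ and $z'$ share a nearest neighbor, one of them has no observation within distance $|z-z'|/2$. This has probability at most $2\exp(-cn|z-z'|^{d+1})$, so the expected variance is $O(1/n)$. Therefore
$$E\Big|\int u^\top(\hat\gamma-\gamma_0)\Big|\lesssim\ell+an^{-1/(2d+2)}+n^{-1/2}.\tag{A.4}$$

Apply (A.4) with $u$ proportional to $e\omega/a$. Lemma A.2 and (A.2) give
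$$E|\hat\theta_n-\theta_0|\lesssim n^{-1/2}+a\ell+\ell^{-(d+1)/2}/n+a^2n^{-1/(2d+2)}.$$
The choice $\ell=\min\{1,(na)^{-2/(d+3)}\}$ proves the upper bound in Theorem 3.1. If $a=O(n^{-1/6})$, then
$$\frac{a^2n^{-1/(2d+2)}}{\Delta_n(a)}\lesssim n^{-(d-1)(d-2)/\{6(d+1)(d+3)\}}\le1.$$

For Theorem 3.2, note that $\sqrt n\,\Delta_n(a)=(an^{b_d})^{(d+1)/(d+3)}$ and that $b_d\ge1/6$ for $d\ge2$. The equivalence thus follows from Theorem 3.1, whose lower bound is proved in Appendix A.4.

If $a=o(n^{-b_d})$, take $\ell=m_nn^{-1/(d+1)}$ with $m_n\to\infty$ so slowly that $\ell\to0$ and $a\ell=o(n^{-1/2})$. Then $W\to0$. Moreover, $a^2n^{-1/(2d+2)}=o(n^{-1/2})$ for $d\ge2$. Lemma A.2 gives normal inference.

For Theorem 3.3(ii), let $d=1$, $\|e\|_2\le a$, and $\hat\gamma(z)=\mathbb P_n[\hat r(Z)k_\ell(Z-z,Q)]$. Young's convolution inequality gives $\|E\hat\gamma-\gamma_\ell\|_2\lesssim a$ and $\operatorname{Var}(\int u\hat\gamma)\lesssim\|u\|_2^2/n$. Hence (A.2) still holds, and by (A.1),
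$$E\Big|\int e\,\omega(\hat\gamma-\gamma_0)\Big|\lesssim a(\sqrt\ell+a+n^{-1/2}).$$
If $a=o(n^{-1/4})$, take $\ell=m_nn^{-1/2}$ with $m_n\to\infty$ slowly, and apply Lemma A.2. ∎

### A.3 The Upper Bound in Theorem 3.3(i)

All test functions in this subsection have compact support in $\mathbf R^2\times(-1,2)$. Define
$$T(g)=\int_{\mathcal Z}E\,g(z,q(z,\eta))\,dz,\qquad F(z,v)=1_{\mathcal Z}(z)\,P(q(z,\eta)>v).$$
Let $\langle\cdot,\cdot\rangle$ denote integration in $(z,v)$. Then $T(g)=\langle\partial_vg,F\rangle$.

By Lemma A.1(i), $F(\cdot,v)$ is nonincreasing within $\mathcal Z$ along every line with direction $(1,v)$. Its total variation on such a line is at most 2. Integrating by parts along the lines that meet $\mathcal Z$ gives, for smooth $\Phi$,
$$|\langle D\Phi,F\rangle|\lesssim\|\Phi\|_\infty.\tag{A.5}$$
Since $\partial_vD=D\partial_v+\partial_y$, it follows that
$$T(D\Phi)=\langle\partial_y\Phi,F\rangle+O(\|\partial_v\Phi\|_\infty).\tag{A.6}$$

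The next lemma is the key step. It replaces a test function with no regularity in $z$ by averages over tubes, and a thinner tube carries a proportionally smaller weight.

**Lemma A.3.** *Let $\sigma$ be dyadic. Let $g$ be measurable in $z$ and smooth in $v$, with $\|\partial_v^jg\|_\infty\le B\sigma^{1-j}$ for $j=0,1,2$. For every $\ell>0$,*
$$\Big|T(g)-\sum_{\ell<\sigma'\le\sigma}T\big(A^\ell_{\sigma,\sigma'}g\big)\Big|\lesssim B\ell\log(2+1/\ell),$$
*where the sum runs over dyadic $\sigma'$.*

*Proof.* If $\sigma\le\ell$, the sum is empty and $|T(g)|\le B\sigma\le B\ell$. So let $\sigma>\ell$. By mollification in $z$ and dominated convergence, we may assume that $g$ is smooth.

Write $S[\phi]$ for $S_\ell$ with kernel $\phi$ in place of $\kappa$. These operators commute with $\partial_y$ and satisfy
$$\ell D\,S[\phi]=-S[\phi'],\qquad\partial_vS[\phi]=S[\phi]\,\partial_v+\ell\,S[w\phi]\,\partial_y.\tag{A.7}$$
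The measure $\delta_0-\kappa$ has zero mass and zero first moment. It therefore equals $\phi''$ for a Lipschitz $\phi$ supported on $[-1,1]$. Consequently,
$$I-S_\ell=-\ell D\,S[\phi']=\ell^2D^2S[\phi].\tag{A.8}$$

Let $\sigma_*$ be the smallest dyadic number above $\ell$, and decompose
$$g=M_{\sigma\ell}\,g+\sum_{\sigma_*\le\sigma'<\sigma}(M_{\sigma'\ell}-M_{2\sigma'\ell})g+(I-M_{\sigma_*\ell})g.$$

*The first term.* Let $\tilde g=M_{\sigma\ell}g$. Then $\|\partial_v\tilde g\|_\infty\le B$ and $\|\partial_y\tilde g\|_\infty\lesssim B/\ell$. Set $\Phi=\ell^2S[\phi]\tilde g$. By (A.8), $\tilde g-A^\ell_{\sigma,\sigma}g=D(D\Phi)$. By (A.6), (A.5), and (A.7),
$$|T(D^2\Phi)|\lesssim\|\partial_y\Phi\|_\infty+\|\partial_vD\Phi\|_\infty\lesssim\ell\|\partial_v\tilde g\|_\infty+\ell^2\|\partial_y\tilde g\|_\infty\lesssim B\ell.$$

*The middle terms.* Let $\beta=\sigma'\ell$, $R=\beta\,\partial_yN_\beta\partial_vg$, and $\Phi=\beta S_\ell N_\beta\partial_vg$. Then $\|R\|_\infty\lesssim B$, $S_\ell R=\partial_y\Phi$, and $D\Phi=A^\ell_{\sigma,\sigma'}g$. By (A.7),
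$$\|\partial_v\Phi\|_\infty\lesssim\beta B/\sigma+\ell\|R\|_\infty\lesssim B\ell.$$
Using first (A.8) with (A.5), and then (A.6), we obtain
$$T\big((M_\beta-M_{2\beta})g\big)=\langle R,F\rangle=\langle S_\ell R,F\rangle+O(B\ell)=T\big(A^\ell_{\sigma,\sigma'}g\big)+O(B\ell).$$

*The last term.* Let $\beta=\sigma_*\ell\le2\ell^2$. By Lemma A.1(iii), a shift in income of size at most $\beta$ changes $F$ by $O(\sqrt\beta)$ in $L^1(\mathbf R^2\times[-1,2])$. Hence
$$|\langle(I-M_\beta)\partial_vg,F\rangle|\lesssim B\sqrt\beta\lesssim B\ell.$$
Summing the $O(\log(2+1/\ell))$ errors proves the lemma. ∎

We now verify the conditions of Lemma A.2 for the first step (5). Let $L_n$ denote a power of $\log n$ that may change from line to line. Fix $u$ with $|u|\le1$.

**Step 1: Bias.** Let $t_k$ and $t_k'$ be the sums of $T(g_{\boldsymbol\sigma})$ and $T(eg_{\boldsymbol\sigma})$ over paths of length $k$. Empty sums are zero. Let $t_0'=T(u\chi)=\int u\gamma_0$.

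By (4), $\|\partial_v^j(eg_{\boldsymbol\sigma})\|_\infty\lesssim a^k\sigma_k^{1-j}$ for $j\le2$. Also $a^k\ell_{k+1}=\ell_1$. Lemma A.3 with $\ell=\ell_{k+1}$ therefore gives $|t_k'-t_{k+1}|\lesssim\ell_1L_n$ for every $k\ge0$.

The subsamples are independent, so the mean of (5) is $\sum_{k\ge1}(-1)^{k-1}(t_k+t_k')$. This telescopes to $t_0'+O(\ell_1L_n)$. Since $u$ is arbitrary,
$$\|E\hat\gamma-\gamma_0\|_1\lesssim\ell_1L_n.\tag{A.9}$$

**Step 2: Overlap of tubes.** For $\beta\le\ell$, let $\mathcal T(z,v)=\{z+(w,t):|w|\le\ell,\ |t-vw|\le\beta\}$ and
$$m(z')=\frac1{\ell\beta}\int_{\mathcal Z}P\big(z'\in\mathcal T(z,q(z,\eta))\big)\,dz.$$
We claim that
$$\|m\|_\infty\lesssim\ell/\beta,\qquad\|m\|_2^2\lesssim\log(2\ell/\beta).\tag{A.10}$$
The first bound holds because only $z$ within $O(\ell)$ of $z'$ contributes.

The second is the argument of Córdoba (1977). The quantity $(\ell\beta)^2\|m\|_2^2$ is the integral, over two budgets and two independent types, of the area common to the two tubes. Group the pairs by their difference in slopes. One group has differences at most $\delta=\beta/\ell$. The others have differences in $(\delta/2,\delta]$, for $\delta=2^i\beta/\ell$ and $i\ge1$.

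In each group the common area is $O(\beta^2/\delta)$. It vanishes unless the second budget lies in a set of area $O(\delta\ell^2)$ determined by the first tube. Each of the $O(\log(2\ell/\beta))$ groups thus contributes $O(\ell^2\beta^2)$, which proves (A.10).

For fixed $v$, use the coordinates $(p,y-vp)$. The kernel of each $K_j$ is then bounded by a constant times a product of two uniform densities. A convolution of such products is bounded by a constant times a product of uniform densities whose widths are comparable to the largest widths involved.

Hence the kernel of $K_ke\cdots eK_j$ is bounded by a constant times the normalized indicator of one tube. This tube has $\ell\asymp\ell_k$ and $\sigma_k\lesssim\beta/\ell\le1$. The first bound in (A.10) now shows that each term (4) contributes $O(1)$ to $E\hat\gamma$. With (A.9),
$$\|E\hat\gamma-\gamma_0\|_2^2\lesssim\ell_1L_n\to0.\tag{A.11}$$

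**Step 3: Variance.** Consider one term (4), and let $s_j=\sigma_j\ell_j^2$. We treat two cases together. In the *scalar case*, $H_1(z,v)=K_1u(z,v)$. In the *function case*, $H_1(z,v)$ is the kernel of $K_1$, viewed as an element of $L^2$ in its integration variable. Write $\|\cdot\|$ for the absolute value or the $L^2$ norm, respectively.

Define $H_j=K_j(H_{j-1}\hat e_j)$ and $B_j=\sup_{z,v}E\|H_j(z,v)\|^2$. Then $B_1\lesssim1$ in the scalar case, and $B_1\lesssim1/s_1$ in the function case. The kernel of $K_j$ has $L^1$ norm $O(1)$ and squared $L^2$ norm $O(1/s_j)$. Since $\hat e_j$ is independent of $H_{j-1}$,
$$B_j\lesssim\{1+1/(ns_j)\}B_{j-1}.$$

Our statistic is $\sigma_k\mathbb P_n[\hat r(Z)\chi^{(i)}(Q)H_k(Z,Q)]$. Reveal $\hat e_2,\dots,\hat e_k$ in this order, and then the last subsample. The variance is the sum of the second moments of the resulting martingale increments. The last increment contributes $O(\sigma_k^2B_k/n)$.

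The increment due to $\hat e_j$ is $\sigma_k\int J\,d(\hat e_j-e)$, where $J$ depends only on earlier subsamples. With $\mathcal T$ the tube that dominates $K_ke\cdots eK_j$,
$$\|J(z')\|\lesssim\frac1{\ell\beta}\int_{\mathcal Z}E_\eta\Big[1\{z'\in\mathcal T(z,q(z,\eta))\}\,\big\|H_{j-1}(z',q(z,\eta))\big\|\Big]dz.$$
Minkowski's inequality gives $E\|J(z')\|^2\lesssim B_{j-1}m(z')^2$. By (A.10), this increment contributes $O(\sigma_k^2B_{j-1}\log n/n)$.

Set
$$\Xi=\max_{\boldsymbol\sigma}\ \frac{\sigma_k^2}{ns_1}\prod_{j=2}^k\Big(1+\frac1{ns_j}\Big).$$
Summing over terms and paths, and using $s_1\le\ell_1^2$, we obtain
$$E\|\hat\gamma-E\hat\gamma\|_2^2\lesssim\Xi L_n,\qquad\operatorname{Var}\Big(\int u\hat\gamma\Big)\lesssim\ell_1^2\,\Xi L_n.\tag{A.12}$$

**Step 4: The exponent.** Expand the product in $\Xi$. We have $s_j\ge\sigma_k\ell_j^2$, and $\ell_j$ increases with $j$. A term with $J$ factors of the form $1/(ns_j)$ is therefore at most
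$$\sigma_k^{2-J}\prod_{j=1}^J(n\ell_j^2)^{-1}=\sigma_k^{2-J}\,n^{-J(J+1)b+2J\epsilon}.$$
For $J=1$, this is at most $n^{-2b+2\epsilon}$. For $J\ge2$, use $\sigma_k>\ell_k\ge\ell_J$. The exponent of $n$ is then at most
$$\frac{J-2}2-J(2J-1)b+(3J-2)\epsilon.$$
At $b=1/28$ and $\epsilon=0$, this equals $-(2J-7)(J-4)/28$, which is nonpositive for every integer $J$. Since $b>1/28$ and $J\le1/b$, a small $\epsilon$ makes all the exponents negative. Thus $\Xi L_n\to0$.

By (A.11) and (A.12), $W\to0$. By (A.9) and (A.12),
$$E\Big|\int e\,\omega(\hat\gamma-\gamma_0)\Big|\lesssim a\ell_1L_n=n^{-1/2-\epsilon}L_n.$$
Lemma A.2 completes the proof. ∎

### A.4 The Lower Bound in Theorem 3.1

All lower bounds take $\hat r=1$ and use two standard facts.

*Testing.* Suppose that under two priors on the model, the means of $\theta_0$ differ by $\Delta$ and its standard deviations are $o(\Delta)$. Suppose also that the Kullback–Leibler divergence between the two mixture laws of the sample is at most $1/2$. Then the minimax risk is at least a constant times $\Delta$. This follows from the inequalities of Pinsker and Chebyshev; see Tsybakov (2009, Section 2.7.4).

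*Duality.* Let $\mathcal E(p,u)$ be smooth on $[1,2]^d\times\mathbf R$ and concave in $p$, with $\nabla_p\mathcal E\in[0,1]^d$ and $\partial_u\mathcal E\ge c>0$. Then $q(p,\mathcal E(p,u))=\nabla_p\mathcal E(p,u)$ satisfies Assumption 2.1(ii).

To see this, let $V(p,\cdot)$ invert $\mathcal E(p,\cdot)$, and set $U(v,x)=\min_{p'\in[1,2]^d}V(p',p'^\top v+x)$. This utility is continuous, strictly increasing, and quasi-concave. Taking $p'=p$ shows that no bundle affordable at $(p,y)$ has utility above $V(p,y)$. Concavity of $\mathcal E$ shows that $\nabla_p\mathcal E$ attains this value.

In particular, constant demands are rational. Mix the constant demands $0$ and $(1,0,\dots,0)$ in proportions $1/2\pm c/\sqrt n$. Since $\int\omega_1\ne0$, this gives the lower bound $n^{-1/2}$. That bound dominates $\Delta_n(a)$ when $a\le n^{-b_d}$, where $b_d=(d-1)/(2d+2)$. From now on, assume $a>n^{-b_d}$.

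**Step 1: Consumers.** Consider the indirect utility
$$V(z)=y-\xi^\top p+|p|^2/32-\Psi(z),\qquad\xi\in[1/2,3/4]^d.$$
Its expenditure function satisfies
$$\nabla_p\mathcal E=\frac{\xi-p/16+\nabla_p\Psi}{1-\partial_y\Psi},\qquad(1-\partial_y\Psi)\,\nabla_p^2\mathcal E=-\frac I{16}+O(|\nabla^2\Psi|).$$
The duality fact therefore applies if the first two derivatives of $\Psi$ are uniformly small.

Draw $\xi$ from a fixed smooth density supported in $[1/2,3/4]^d$. The density of demand at $z$ then depends on $\Psi$ only through $\zeta=\nabla\Psi(z)$. Denote it by $\pi_z(\zeta)$. Uniformly, $|\pi_z(\zeta)-\pi_z(0)|\lesssim|\zeta|$.

**Step 2: Priors.** Partition $\mathcal Z$ into cubes $C$ with side $s$ and centers $z_C$, where $1/s\ge8$ is an even integer. Let $\varphi$ be smooth, supported in $(-1,1)^{d+1}$, and equal to the first coordinate on $[-1/2,1/2]^{d+1}$. For a small constant $\varepsilon$, set
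$$\Psi_C(z)=\varepsilon s^2\varphi\big((z-z_C)/s\big).$$
Color the cubes by the parities of their indices. There are $J=2^{d+1}$ colors, and bumps of the same color have disjoint supports.

Pair each cube in the lower half of $\mathcal Z$ with its translate by $1/2$ in income. Give the two cubes opposite uniform signs $\lambda_C$, independently across pairs. Set $f=1+a\lambda_C$ on $C$. This is a probability density with $\|e\|_\infty=a$.

Under hypothesis $\tau=\pm1$, the population consists of $J+2$ groups of equal mass:

- Group $j\le J$ has $\Psi=\sum_{C\text{ of color }j}\tfrac12(1+\tau\lambda_C)\Psi_C$.
- In group $J+1$, a fraction $(1-\tau a)/2$ has $\Psi=\varepsilon sp_1$, and the rest have $\Psi=0$.
- Group $J+2$ has constant demands, distributed uniformly on $[0,1]^d$.

The density of $Q$ given $Z=z$ is then
$$\mu_z^\tau=\bar\mu_z+\tau\Big(\sum_C\lambda_C\nu_{C,z}-a\nu_z\Big),$$
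where $\bar\mu_z$ does not depend on $(\tau,\lambda,a)$, and
$$\nu_{C,z}=\frac{\pi_z(\nabla\Psi_C(z))-\pi_z(0)}{2J+4},\qquad\nu_z=\frac{\pi_z((\varepsilon s,0,\dots,0))-\pi_z(0)}{2J+4}.$$
We have $\mu^\tau_z\ge1/(J+2)$ on $[0,1]^d$, and $|\nu_{C,z}|+|\nu_z|\lesssim s$. For $z\in C$, $\nu_{C,z}=\nu_z$, while the bump of the cube paired with $C$ vanishes. Hence
$$E_\lambda[f(z)\mu_z^\tau]=\bar\mu_z.\tag{A.13}$$

**Step 3: Divergence.** The budgets have the same law under both hypotheses, so condition on them. Join two observations if their likelihood factors involve a common pair of cubes. The choices in different connected components are conditionally independent.

In a component of size $N$, the conditional density of the choices is
$$\frac{E_\lambda\prod_if(Z_i)\,\mu^\tau_{Z_i}(Q_i)}{E_\lambda\prod_if(Z_i)}.$$
The denominator is at least $2^{-N}$, and the ratio is at least $(J+2)^{-N}$. For $N=1$, the ratio does not depend on $\tau$, by (A.13).

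For $N\ge2$, replace $\lambda$ by $\tau\lambda$. The numerator becomes a polynomial in $x=\tau a$. The part containing only $\prod_i\bar\mu_{Z_i}$ is even in $x$. The rest has derivative $O(C^Ns)$ on $|x|\le1/2$. The two numerators thus differ by $O(C^Nas)$, and the chi-squared divergence of the component is $O(C^Na^2s^2)$.

Counting spanning trees bounds the expected number of components of size $N$ by
$$\binom nNN^{N-2}(Cs^{d+1})^{N-1}\lesssim n(C'ns^{d+1})^{N-1}.$$
The total Kullback–Leibler divergence is therefore $O(n^2a^2s^{d+3})$, provided $ns^{d+1}$ is below a small constant.

Take $s\asymp c_1(na)^{-2/(d+3)}$. Since $a>n^{-b_d}$, we have $ns^{d+1}\lesssim c_1^{d+1}$. For small $c_1$, the divergence is at most $1/2$.

**Step 4: Separation.** The prior means of $\theta_0$ differ by $a\varepsilon s|\int\omega_1|/(J+2)\asymp as$. Each sign contributes $O(s^{d+2})$ to $\theta_0$, so the prior variances are $O(s^{d+3})$. Their ratio to $(as)^2$ is $O(s^{d+1}/a^2)=O(n^{-2/(d+1)})$. The testing fact gives $R_{n,\infty}(a)\gtrsim as\asymp\Delta_n(a)$. ∎

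For Remark 3.1, take $f=1$ and switch the bumps of one color on or off independently. Each switch changes $\gamma_0$ by an amount of order $s$ on its cube, and has divergence $O(ns^{d+3})$. Assouad's lemma with $s\asymp n^{-1/(d+3)}$ gives the stated bound.

### A.5 Lower Bounds in Theorem 3.3

The priors below match moments, a device going back to Lepski et al. (1999). Let $(p_0,y_0)$ be the point in Assumption 3.1. The construction has parameters $\rho\le1$, $\ell=o(\rho)$, $a_0\le1/2$, and a fixed integer $K$. Set $\beta=\ell^2/\rho$.

**Step 1: Demand.** Let $\mathcal E_0(p_0)=y_0$ and $\mathcal E_0'(p)=\frac12-\frac14\tanh\{(p-p_0)/\rho\}$. For a small constant $c_2$, place $\asymp\rho/(\ell\beta)$ disjoint rectangles of size $\ell\times\beta$ in $\{|p-p_0|\le c_2\rho,\ |u|\le c_2\}$. Arrange them in $k$ pairs, and call one rectangle in each pair *active*.

Choose a smooth $\varphi$ supported in $(-1/2,1/2)^2$ with $\int\partial_1\varphi\,\partial_2\varphi>0$. A sheared radial bump has this property. For bits $\zeta_C\in\{0,1\}$, give every consumer the expenditure function
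$$\mathcal E(p,u)=\mathcal E_0(p)+u+\varepsilon\beta\sum_{C\text{ active}}\zeta_C\,\varphi\Big(\frac{p-p_C}\ell,\frac{u-u_C}\beta\Big),$$
where $(p_C,u_C)$ is the center of $C$. On the rectangles, $\mathcal E_0''\le-c/\rho$. The bumps change $\partial_p^2\mathcal E$ by $O(\varepsilon/\rho)$, and they change $\partial_p\mathcal E$ and $\partial_u\mathcal E$ by $O(\varepsilon)$. The duality fact thus applies for small $\varepsilon$.

The map $(p,u)\mapsto(p,\mathcal E(p,u))$ sends each rectangle onto a *cell* of area $\ell\beta$ that does not depend on the bits. Switching $\zeta_C$ from 0 to 1 changes demand only in its own cell. The change has $L^1$ norm $O(\varepsilon\beta^2)$, and its integral is
$$\varepsilon\beta^2\int\partial_1\varphi\,(1+\varepsilon\,\partial_2\varphi)=\varepsilon^2\beta^2\int\partial_1\varphi\,\partial_2\varphi.$$
Take $c_2$ so small that $\omega$ is nearly constant on the union of the cells. Each switch then changes $\theta_0$ by an amount of order $\beta^2$, always with the same sign. Note that $k\beta^2\asymp\ell$.

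**Step 2: Priors.** Independently for each pair, draw uniform signs $\lambda_1,\dots,\lambda_K$, and let $\bar\lambda$ be their average. Set $f=1+a_0\bar\lambda$ on the active cell and $f=1-a_0\bar\lambda$ on its partner. Set $f=1$ outside the cells. Under hypothesis $\tau=\pm1$, let
$$P(\zeta_C=1\mid\lambda)=\frac12+\frac{\tau\,\lambda_1\cdots\lambda_K}{8(1+a_0\bar\lambda)}\in\Big[\frac14,\frac34\Big].$$

The moments $E[\lambda_1\cdots\lambda_K\bar\lambda^j]$ are nonnegative, and they vanish unless $j-K$ is even and nonnegative. Expanding the geometric series gives
$$\Big|E\,\frac{\lambda_1\cdots\lambda_K}{1+a_0\bar\lambda}\Big|\ge\frac{K!}{K^K}\,a_0^K.$$
The prior means of $\theta_0$ therefore differ by at least $c\,\ell a_0^K$. Its prior standard deviations are $O(\ell/\sqrt k)$.

**Step 3: Divergence.** Reveal $\zeta_C$ whenever the active cell contains an observation. The budgets and the revealed bits determine all the choices. Each pair has fixed probability $2\ell\beta$, and the pairs are independent given the allocation of observations to them.

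Consider a pair with $i$ observations in the active cell and $j$ in its partner, and let $N=i+j$. If $i=0$, its likelihood does not depend on $\tau$. If $i\ge1$, its likelihood relative to uniform sampling is at least $2^{-N-2}$. The part that depends on $\tau$ is
$$\pm\frac\tau8\,E\big[\lambda_1\cdots\lambda_K(1+a_0\bar\lambda)^{i-1}(1-a_0\bar\lambda)^j\big].$$
This vanishes for $N\le K$ and is at most $2^Na_0^K$ in absolute value otherwise. If $n\ell\beta\le1$, the total divergence is thus at most
$$k\sum_{N>K}\frac{(Cn\ell\beta)^N}{N!}\,a_0^{2K}\lesssim n\,(n\ell^3/\rho)^K\,a_0^{2K}.\tag{A.14}$$

**Step 4: Parameters.** For part (i), let $b<1/40$ and take
$$\rho=1,\qquad a_0=n^{-b},\qquad K=4,\qquad\ell=n^{-1/2+4b+\epsilon}.$$
For small $\epsilon>0$, we have $n\ell^3\to0$, and (A.14) is $O(n^{-1+40b+12\epsilon})=o(1)$. Also $k^{-1/2}=o(n^{-1/2})=o(a_0^4)$. The testing fact gives $R_{n,\infty}(n^{-b})\gtrsim\ell a_0^4=n^{-1/2+\epsilon}$.

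For part (ii), let $b<1/4$ and take
$$\rho=n^{-2b},\qquad a_0=1/2,\qquad\ell=n^{-1/2+\epsilon},\qquad0<3\epsilon<1/2-2b.$$
The cells have total area at most $\rho$, so $\|e\|_2\le n^{-b}$. The quantity $n\ell^3/\rho$ is a negative power of $n$, so (A.14) tends to zero for a large fixed $K$. Since $k\to\infty$, the testing fact gives $R_{n,2}(n^{-b})\gtrsim n^{-1/2+\epsilon}$. ∎
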